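# Self-Verifying Bayesian Active Learning Beyond Finite VC Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Hanneke and Carbonell showed that an active learner that knows the prior and the data distribution can halt with expected error $\varepsilon$ after $o(1/\varepsilon)$ expected label requests, provided the labels are noise-free and the concept space has finite VC dimension. We prove the same conclusion for general concept spaces whenever an entropy series of the prior converges, even under bounded label noise of known law. In particular, if the target comes from a class whose VC dimension $d$ is itself random, then $\mathbb E\sqrt d<\infty$ suffices. This moment condition is exact: for every law of $d$ that violates it, there is a learning problem on which even $O(1/\varepsilon)$ is impossible. Adaptive stopping is essential. On some priors covered by our theorem, every learner with a fixed label budget needs nearly $1/\varepsilon^2$ labels.

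## 1 Introduction and Background

In *pool-based active learning*, an algorithm sees a large supply of unlabeled examples and chooses, one at a time, those whose labels it will pay for. It is *self-verifying* if it also decides when to stop, and guarantees a prescribed accuracy when it does. Verification can cost much more than learning. For a class of finite VC dimension and a fixed target, $o(1/\varepsilon)$ labels suffice to reach error $\varepsilon$ [BHV10, Han12]. Yet already for intervals, a self-verifying algorithm may need $\Omega(1/\varepsilon)$ labels [BHV10].

Yang, Hanneke and Carbonell [YHC11] showed that this gap closes when the target is drawn from a known prior. Their main theorem gives expected sample complexity $o(1/\varepsilon)$ for every VC class, prior and data distribution, in the absence of noise. This improves on the $O(d/\varepsilon)$ bound for passive Bayesian learning [HKS94]. Their proof fixes a label budget in advance, runs a prior-independent algorithm of Hanneke, and averages its error over the prior by dominated convergence. Finite VC dimension supplies both the algorithm and the dominating function.

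Many natural priors are not supported on a VC class. One may first draw a number of intervals, a tree size or a polynomial degree, and then draw a target of that complexity. One may also draw from a nonparametric family, such as the convex sets.

Existing work leaves the general case open. The universal rates of [HKMV24] cover some classes of infinite VC dimension, but their constants depend on the target, so they need not survive averaging over a prior. Nonparametric bounds such as [CN08, Han11, Wan11] use special geometry or a bound on the disagreement coefficient. The entropy bounds of [YHC10] apply to priors, but allow arbitrary yes/no questions in place of label requests. With noise, [YH13] obtains asymptotic savings for VC classes when the noise rate is constant, while the minimax bounds of [HY15] for bounded noise are in general no smaller than order $1/\varepsilon$. We therefore ask the following question.

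*How complex can a prior be, if a self-verifying active learner is still to be guaranteed $o(1/\varepsilon)$ label requests?*

In Section 2 we define an entropy $K(\pi,m)$ of the prior $\pi$ at sample size $m$. It is at most the VC entropy of the concept space, and for a discrete prior it is at most the Shannon entropy. After an example in Section 3, we prove in Section 4 that the sample complexity is $o(1/\varepsilon)$ whenever
$$\sum_{m\ge1}K(\pi,m)\,m^{-3/2}<\infty .$$
For VC classes $K$ grows at most logarithmically, whereas this condition allows growth of nearly $\sqrt m$. We deduce that a law for a random VC dimension $d$ guarantees $o(1/\varepsilon)$, over all priors with that law and all data distributions, if and only if $\mathbb E\sqrt d<\infty$.

Section 5 shows that in this case the learner need not know the data distribution. Section 6 extends the $o(1/\varepsilon)$ guarantee to bounded noise of known law. Section 7 shows that the series condition cannot be relaxed, among entropy bounds that grow at a polynomial and sublinear pace. Our converses are worst-case statements: we do not claim that the series must converge for each individual prior that is easy to learn.

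The algorithm is Query by Committee [FSST97] with a new stopping rule, and the analysis uses the entropy of the posterior as a potential. Several ingredients have earlier sources. Measuring progress by the labelings available on random points is related to the shattering method of [Han12] and the potentials of [GHMS23, EG26]. The use of Han's inequality for VC entropy is from [BLM00]. The quantity $K$ is a two-part code length in the spirit of [BC91]. Repeating requests to overcome noise follows [Kää06], and the lower bounds build on the hidden-interval example of [Das05].

## 2 Definitions and Preliminaries

We use the model of [YHC11]. There is an instance space $\mathcal X$ with a data distribution $\mathcal D$, and an unlimited i.i.d. sequence $X_1,X_2,\ldots$ from $\mathcal D$. The concept space $\mathbb C$ is a set of classifiers $h:\mathcal X\to\{-1,+1\}$, of any VC dimension. It carries a countably generated $\sigma$-field for which $(h,x)\mapsto h(x)$ is jointly measurable. The target $h^*$ is drawn from a prior $\pi$ on $\mathbb C$, independently of the data, and $\mathrm{er}(h)=\mathcal D(\{x:h(x)\ne h^*(x)\})$.

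An algorithm, possibly randomized, receives $\pi$, $\mathcal D$ and $\varepsilon\in(0,1]$. It requests labels $h^*(X_i)$ sequentially, halts almost surely after some number $N$ of requests, and returns a classifier $\hat h$. It is *correct* for $(\mathcal D,\pi)$ if $\mathbb E[\mathrm{er}(\hat h)]\le\varepsilon$ for every $\varepsilon$. Its *sample complexity* is $SC(\varepsilon,\mathcal D,\pi)=\mathbb E[N]$. Computation is unrestricted, and labels are noise-free except in Section 6. The notation $o(1/\varepsilon)$ refers to $\varepsilon\to0$ with the learning problem fixed, and $\log$ has base 2.

For measurable $A\subseteq\mathbb C$ and $S=(x_1,\ldots,x_m)$, let $\Gamma(A,S)$ be the number of vectors $y\in\{-1,+1\}^m$ with
$$\pi(\{h\in A: h(x_i)=y_i\text{ for all }i\})>0 .$$
This is measurable in $S$ by Fubini's theorem. The *VC entropy* of $A$ is
$$H(A,m)=\mathbb E_{S\sim\mathcal D^m}\log\Gamma(A,S),$$
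with $H(A,m)=0$ if $\pi(A)=0$. It lies in $[0,m]$ and is nondecreasing in $A$ and in $m$.

For a probability measure $\mu\ll\pi$, such as a posterior, define
$$K(\mu,m)=\inf_{\mathcal P}\ \sum_{A\in\mathcal P}\mu(A)\Big(\log\frac1{\mu(A)}+H(A,m)\Big),$$
where $\mathcal P$ ranges over finite measurable partitions of $\mathbb C$. Informally, we first name a cell containing the target, and then name one of that cell's labelings of the sample. As an infimum of continuous functions, $K(\cdot,m)$ is Borel measurable on the densities in the separable space $L^1(\pi)$. Its value at a posterior is therefore a random variable.

An equivalent form will be useful. A *code* is a function of the form
$$\ell(h)=\log(1/w_A)+H(A,m)\qquad (h\in A\in\mathcal P),$$
where $\mathcal P$ is a finite measurable partition and the weights $w_A\ge0$ sum to at most 1. By Gibbs' inequality, $K(\mu,m)=\inf_\ell\int\ell\,d\mu$.

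For $L\in\{1,2,\ldots\}\cup\{\infty\}$, put
$$\Phi_L(\mu)=1+\sum_{0\le k<L}2^{-k}K(\mu,4^k),\qquad J_L=\Phi_L(\pi),\qquad J=J_\infty .$$
Since $K$ is monotone in $m$, we have $J<\infty$ exactly when the series in Section 1 converges.

Finally, let $p=(p_d)_{d\ge1}$ be a probability distribution on the positive integers. We say that $\pi$ has *dimension law* $p$ if $\pi=\sum_dp_d\pi_d$, where $\pi_d$ is concentrated on a measurable class $\mathbb C_d$ of VC dimension at most $d$. We write
$$\sigma_L=\sum_dp_d\min\{\sqrt d,\,2^L\},\qquad \sigma=\sigma_\infty=\sum_dp_d\sqrt d .$$

## 3 An Example: Unions of Intervals

This example shows where the square root comes from, and it supplies all of our lower bounds. Let $\mathcal D$ be uniform on $[0,1)$. Take an interval $I$ of length $a$, an integer $d\ge1$ and an even integer $M\ge2$. Divide $I$ into $d$ equal *blocks*, and each block into $M$ equal *cells*. In the *$(I,d,M)$ design*, one cell per block is chosen independently and uniformly. The chosen cells are labeled $+1$ and the rest of $I$ is labeled $-1$. No two points of one block can be shattered, so the possible targets have VC dimension at most $d$ on $I$.

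**Lemma 1.** *Suppose that on $I$ the target follows the $(I,d,M)$ design, independently of its values off $I$. For any algorithm, let $N_I$ be the number of its requests in $I$, and $\mathrm{er}_I$ the mass of its errors in $I$. Then*
$$\mathbb E[\mathrm{er}_I]\ \ge\ \frac a{2M}-\frac{2a}{dM^2}\,\mathbb E[N_I].$$

*Proof.* Fix a block. Let $T$ be the number of requests in it, $E$ the error mass in it, and $w=a/(dM)$ the mass of a cell. Condition on the data sequence, the algorithm's randomness, and the target outside the block. Consider the run in which every request in the block is answered $-1$, and let $t$ be the number of distinct cells of the block that it visits. The true run agrees with this one until it visits the positive cell.

If $t\ge M/2$, then with probability $1/2$ the positive cell is not among the first $M/2$ cells visited. Hence $\mathbb E[T]\ge M/4$.

If $t<M/2$, then all $M-t\ge2$ unvisited positions of the positive cell lead to the same output. The corresponding targets are at mutual distance $2w$ on the block. By the triangle inequality, the output has average error at least $w$ against them. Hence $\mathbb E[E]\ge w(M-t)/M\ge w/2$.

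In both cases $\mathbb E[E]+(2w/M)\mathbb E[T]\ge w/2$. Remove the conditioning and sum over the blocks. ∎

Now take $I=[0,1)$ and let $d$ be random. Intuitively, a learner can pay about $dM$ labels or accept error $1/M$. If a label costs $R^{-2}$ units of error, these options balance at $M\approx R/\sqrt d$, where both cost $\sqrt d/R$. To make this precise, for $R\ge1$ set
$$M_d=2\lceil R/\sqrt d\,\rceil .$$
Then $dM_d^2\ge4R^2$ and $M_d\le4\max\{R/\sqrt d,1\}$, so Lemma 1 gives
$$\mathbb E[\mathrm{er}(\hat h)\mid d]\ \ge\ \frac{\min\{\sqrt d,R\}}{8R}-\frac{\mathbb E[N\mid d]}{2R^2}.\tag{1}$$

The example also shows why a budget cannot be fixed in advance. Take $M=2$ for every $d$, and let $\mathbb P(d\ge k)=k^{-\alpha}$ with $1/2<\alpha<1$. If an algorithm never makes more than $n\ge1$ requests, Lemma 1 gives conditional expected error at least $1/8$ whenever $d\ge4n$. Its expected error is thus at least $(4n)^{-\alpha}/8$, and it needs
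$$n=\Omega(\varepsilon^{-1/\alpha}).$$
The exponent can be arbitrarily close to 2. But $\mathbb E\sqrt d<\infty$, so by the next section a self-terminating learner needs only $o(1/\varepsilon)$ labels in expectation.

## 4 Main Result

We begin with a lemma on the effect of one additional point. For $\pi(A)>0$ and a fixed $m\ge1$, let
$$\Delta_A(x)=\mathbb E_{S\sim\mathcal D^m}\log\frac{\Gamma(A,(S,x))}{\Gamma(A,S)}\ \ge 0,\qquad A_x^y=\{h\in A:h(x)=y\}.$$

**Lemma 2.** *(i) $\int\Delta_A\,d\mathcal D\le H(A,m)/m$.*

*(ii) If $\Delta_A(x)\le1/2$, then for some label $y$, either $\pi(A_x^y)=0$ or $H(A_x^y,m)\le H(A,m)-1/2$.*

*Proof.* Han's inequality says that $m$ times the Shannon entropy of a discrete random vector with $m+1$ coordinates is at most the sum of the entropies of its $m+1$ subvectors with one coordinate deleted [CT06, Section 17.6]. Apply it to the uniform distribution on the vectors counted by $\Gamma(A,S')$, where $S'$ has $m+1$ points. This gives
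$$m\log\Gamma(A,S')\le\sum_i\log\Gamma(A,S'\text{ with point }i\text{ deleted}).$$
Taking expectations, $mH(A,m+1)\le(m+1)H(A,m)$. Since $\int\Delta_A\,d\mathcal D=H(A,m+1)-H(A,m)$, this proves (i).

For (ii), suppose both $A_x^{+}$ and $A_x^{-}$ have positive prior mass. Then
$$\Gamma(A,(S,x))=\Gamma(A_x^+,S)+\Gamma(A_x^-,S)\ge2\sqrt{\Gamma(A_x^+,S)\,\Gamma(A_x^-,S)}.$$
Taking logarithms and expectations, the average of $H(A_x^+,m)$ and $H(A_x^-,m)$ is at most $H(A,m)+\Delta_A(x)-1$. ∎

**Theorem 1.** *Let $\mathbb C$, $\mathcal D$ and $\pi$ be as in Section 2, with no restriction on VC dimension.*

*(i) If $J<\infty$, there is a correct algorithm with*
$$SC(\varepsilon,\mathcal D,\pi)\le400J^2/\varepsilon\quad\text{for all }\varepsilon,\qquad\text{and}\qquad SC(\varepsilon,\mathcal D,\pi)=o(1/\varepsilon).$$

*(ii) For every finite $L$, whether or not $J<\infty$, there is an algorithm with expected error at most $4\cdot2^{-L}J_L$ and $\mathbb E[N]\le200\cdot2^LJ_L$.*

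Our approach is to show that the posterior entropy falls at a rate governed by the current error. For a posterior $\mu$, write
$$q(x)=\min_y\mu(\{h:h(x)=y\}),\qquad u(x)=2q(x)(1-q(x)),\qquad\rho=\int u\,d\mathcal D .$$
Thus $q\le u\le2q$ and $u\le1/2$. The majority vote of $\mu$ has posterior expected error $\int q\,d\mathcal D\le\rho$.

An *experiment at $x$* is an observation, jointly distributed with $h^*\sim\mu$, whose law depends measurably on $x$. Call it *reliable* if it yields a guess $Z\in\{-1,+1\}$ with
$$\mathbb P(Z\ne h^*(x))\le q(x)/200 .$$
A noise-free label request is reliable. The extra generality will be used in Section 6.

**Lemma 3.** *Let $\mu\ll\pi$, and suppose a reliable experiment is given at each $x$. Let $\mu_x$ be the random posterior after that experiment, and put $g_m(x)=K(\mu,m)-\mathbb E[K(\mu_x,m)]$. Then $g_m\ge0$, and*
$$\mathcal D(\{x:g_m(x)<q(x)/50\})\le4K(\mu,m)/m .$$

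*Proof.* Fix $\xi>0$. Choose a partition $\mathcal P$ whose code $\ell$, with weights $\mu(A)$, satisfies
$$F:=\int\ell\,d\mu\le K(\mu,m)+\xi .$$
Cells of $\mu$-mass zero are ignored below. Since $\mu_x$ averages to $\mu$, we have $\mathbb E[K(\mu_x,m)]\le\mathbb E\int\ell\,d\mu_x=F$. As $\xi$ is arbitrary, $g_m\ge0$.

Let $\Delta(x)=\sum_A\mu(A)\Delta_A(x)$. By Lemma 2(i), $\int\Delta\,d\mathcal D\le F/m$. So $\Delta(x)\le1/4$ outside a set of $\mathcal D$-mass at most $4F/m$.

Fix $x$ with $\Delta(x)\le1/4$. By Markov's inequality, the cells with $\Delta_A(x)\le1/2$ have total $\mu$-mass at least $1/2$. Hence there is a single label $y$, and a family $\mathcal G$ of cells of total $\mu$-mass at least $1/4$, such that the conclusion of Lemma 2(ii) holds with this $y$ for every $A\in\mathcal G$.

We build a second code $\ell'$ by splitting every cell according to its label at $x$. The weights are
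$$w_{A_x^y}=\begin{cases}2^{1/20}\,2^{-1/2}\mu(A),&A\in\mathcal G,\\ 2^{1/20}\mu(A),&A\notin\mathcal G,\end{cases}\qquad\qquad w_{A_x^{-y}}=\mu(A)/32 .$$
They sum to at most
$$2^{1/20}\Big(1-\frac{1-2^{-1/2}}4\Big)+\frac1{32}<1.04\cdot0.93+0.032<1 .$$
By the choice of $\mathcal G$ and the monotonicity of $H$, for $\mu$-almost every $h$,
$$\ell'(h)\le\ell(h)-\tfrac1{20}\ \text{ if }h(x)=y,\qquad\quad \ell'(h)\le\ell(h)+5\ \text{ otherwise}.$$

Bound $K(\mu_x,m)$ using $\ell'$ when $Z=y$, and using $\ell$ when $Z\ne y$. Reliability gives $\mathbb P(Z=h^*(x)=y)\ge\frac{199}{200}q(x)$. Therefore
$$\mathbb E[K(\mu_x,m)]\le F-\frac1{20}\cdot\frac{199}{200}\,q(x)+\frac5{200}\,q(x)\le F-\frac{q(x)}{50}.$$
We have shown that $\mathcal D(\{g_m<q/50-\xi\})\le4(K(\mu,m)+\xi)/m$. Let $\xi\downarrow0$. ∎

**The request rule.** Start with $\mu_0=\pi$, and let $\rho_n$ denote the value of $\rho$ for $\mu_n$. In round $n\ge0$, scan unused points of the data sequence. For each one, draw two classifiers independently from $\mu_n$, and accept the point if they disagree on it. Perform a reliable experiment at the first accepted point, and let $\mu_{n+1}$ be the resulting posterior. If $\rho_n=0$, do nothing and set $\mu_{n+1}=\mu_n$.

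The scan reveals nothing about $h^*$, and the accepted point has density $u/\rho_n$ with respect to $\mathcal D$. For the analysis we let this process run forever, and write $\mathcal F_n$ for the history before round $n$. By Lemma 3, each $K(\mu_n,m)$ is a nonnegative supermartingale. So is $\Phi_L(\mu_n)$ whenever $J_L<\infty$.

**Lemma 4.** *If $J_L<\infty$, then, with the convention $2^{-\infty}=0$,*
$$\mathbb E\big[\Phi_L(\mu_n)-\Phi_L(\mu_{n+1})\mid\mathcal F_n\big]\ \ge\ \frac1{400}\Big(\frac{\rho_n}{\Phi_L(\mu_n)}-2^{1-L}\Big).$$

*Proof.* Condition on $\mathcal F_n$, and write $\mu=\mu_n$, $\rho=\rho_n$ and $\Phi=\Phi_L(\mu)$. We may assume $\rho>0$. Let $B_k=\{x:g_{4^k}(x)<q(x)/50\}$. Let $\kappa(x)$ be the least $k<L$ with $x\notin B_k$, or $L$ if there is none. Then
$$2^{\kappa(x)}=1+\sum_{k<\kappa(x)}2^k\le1+\sum_{k<L}2^k\,\mathbb I[x\in B_k].$$
Lemma 3 now gives
$$\int2^\kappa\,d\mathcal D\le1+4\sum_{k<L}2^{-k}K(\mu,4^k)\le4\Phi .$$
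By the Cauchy–Schwarz inequality, $\int u^22^{-\kappa}\,d\mathcal D\ge\rho^2/(4\Phi)$.

The expected decrease of $\Phi_L$ from an experiment at $x$ is
$$\sum_{k<L}2^{-k}g_{4^k}(x)\ \ge\ \frac{q(x)}{50}\big(2^{-\kappa(x)}-2^{-L}\big)\ \ge\ \frac{u(x)}{100}\big(2^{-\kappa(x)}-2^{-L}\big).$$
Average this against the density $u/\rho$, and use $\int u^2d\mathcal D\le\rho/2$. The result is at least
$$\frac1{100\rho}\Big(\frac{\rho^2}{4\Phi}-2^{-L}\frac\rho2\Big),$$
which is the stated bound. ∎

*Proof of Theorem 1.* Use a single label request as the experiment. For a threshold $\eta>0$, halt at
$$\tau=\min\{n\ge0:\rho_n\le\eta\,\Phi_L(\mu_n)\},$$
and return the majority vote of $\mu_\tau$. Thus $N=\tau$, and the algorithm tolerates a larger error when the remaining problem is more complex. In each part below we show $\mathbb E[\tau]<\infty$. Optional stopping for nonnegative supermartingales then gives
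$$\mathbb E[\mathrm{er}(\hat h)]\le\mathbb E[\rho_\tau]\le\eta\,\mathbb E[\Phi_L(\mu_\tau)]\le\eta J_L .\tag{2}$$

For (i), take $L=\infty$ and $\eta=\varepsilon/J$, and put $z_n=\rho_n/\Phi_\infty(\mu_n)$. Summing Lemma 4 over $n$ gives $\mathbb E\sum_nz_n\le400J$. Hence, for every $t>0$,
$$t\,\mathbb E\big[\#\{n:z_n>t\}\big]\ \le\ \mathbb E\sum_n\min\{t,z_n\}\ \le\ 400J .\tag{3}$$
The middle expression tends to 0 as $t\to0$, by dominated convergence. Since $\tau\le\#\{n:z_n>\eta\}$, both bounds on the sample complexity follow. Correctness follows from (2).

For (ii), take $\eta=2^{2-L}$. On the event $\{\tau>n\}$, the expected decrease in Lemma 4 is at least $2^{-L}/200$. Summing over $n$ gives $2^{-L}\mathbb E[\tau]/200\le J_L$. The error bound is (2). ∎

For a random VC dimension, Theorem 1 gives an exact criterion. In Theorems 2–4, the constants in $O(\cdot)$ are universal.

**Theorem 2.** *Let $p$ be any distribution on the positive integers.*

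*(i) If $\sigma=\sum_dp_d\sqrt d<\infty$, then for every prior with dimension law $p$ and every $\mathcal D$, some correct algorithm has sample complexity that is both $O(\sigma^2/\varepsilon)$ and $o(1/\varepsilon)$.*

*(ii) If $\sigma=\infty$, there is a prior on finite unions of intervals, with dimension law $p$, such that under uniform $\mathcal D$ every correct algorithm has $\limsup_{\varepsilon\to0}\varepsilon\,SC(\varepsilon,\mathcal D,\pi)=\infty$.*

*(iii) Let $L$ be finite. For every prior with dimension law $p$ and every $\mathcal D$, expected error $O(2^{-L}\sigma_L)$ is achievable with $\mathbb E[N]=O(2^L\sigma_L)$. For some such prior and $\mathcal D$, expected error at most $2^{-L}\sigma_L/16$ requires $\mathbb E[N]\ge2^L\sigma_L/8$.*

*Proof.* Let $d(h)=\min\{d:h\in\mathbb C_d\}$, which is finite $\pi$-almost surely. We claim that for every $\mu\ll\pi$, every $\mathcal D$ and every $L\le\infty$,
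$$\Phi_L(\mu)\le18\int\min\{\sqrt{d(h)},2^L\}\,\mu(dh).\tag{4}$$

To bound $K(\mu,m)$, partition $\mathbb C$ by the value of $\min\{d(h),m\}$. This partition has Shannon entropy at most $\log m$, which contributes at most $\sum_k2k\,2^{-k}=4$ to $\Phi_L$.

If $d(h)=d$, the cell containing $h$ has VC entropy at most $m$. When $d<m$, Sauer's lemma also bounds it by $d\log(em/d)$. The levels with $4^k\le d$ therefore contribute at most $2\sqrt d$ for this $h$. The first remaining level has $d<4^k\le4d$, so the remaining levels contribute at most
$$\sqrt d\,\sum_{i\ge0}2^{-i}(\log e+2+2i)\le11\sqrt d .$$
The total over $k<L$ is also at most $\sum_{k<L}2^k\le2^L$. Since $1+4+13=18$, this proves (4).

In particular $J_L\le18\sigma_L$. Part (i) and the upper bound in (iii) now follow from Theorem 1.

For the lower bound in (iii), draw $d$ from $p$ and use the design of Section 3 with $R=2^L$. Averaging (1) gives
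$$\mathbb E[\mathrm{er}(\hat h)]\ge2^{-L}\sigma_L/8-4^{-L}\,\mathbb E[N]/2,$$
which implies the claim.

For (ii), divide the positive integers into consecutive finite sets $G_1,G_2,\ldots$ with $s_j:=\sum_{d\in G_j}p_d\sqrt d\ge j$. Choose $R_j\ge\max\{js_j,\sqrt{\max G_j}\}$. Draw $d$ from $p$, and use the design of Section 3 with $R=R_j$ when $d\in G_j$. This defines a single prior. Summing (1) over $d\in G_j$ with weights $p_d$ gives
$$\mathbb E[\mathrm{er}(\hat h)]\ge\frac{s_j}{8R_j}-\frac{\mathbb E[N]}{2R_j^2}.$$
At $\varepsilon_j=s_j/(16R_j)$, correctness forces $\mathbb E[N]\ge R_js_j/8$. Thus $\varepsilon_j\to0$ and $\varepsilon_j\,SC(\varepsilon_j,\mathcal D,\pi)\ge j^2/128$. ∎

The main theorem of [YHC11] is the case of Theorem 2(i) in which $p$ is a point mass.

Theorem 1 also applies without any dimension law. Suppose $\mathbb C$ is covered by $B(\delta)$ brackets $\{h:h_-\le h\le h_+\}$, each with $\mathcal D(h_-\ne h_+)\le\delta$. Assign each $h$ to the first bracket that contains it $\mathcal D$-almost everywhere. Each resulting cell has VC entropy at most $m\delta$, so
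$$K(\pi,m)\le\log B(\delta)+m\delta .$$
For compact convex subsets of the unit square, under a $\mathcal D$ with bounded density, $\log B(\delta)=O(\delta^{-1/2})$ [vdVW96, Corollary 2.7.9]. Then $K(\pi,m)=O(m^{1/3})$, and every prior on these sets admits sample complexity $o(1/\varepsilon)$.

## 5 Dependence on $\mathcal D$ in the Stopping Rule

The request rule never uses $\mathcal D$, but the stopping rule does. In the setting of Theorem 2(i), the stopping rule can be replaced by a simpler one. It compares the committee's rate of disagreement with the posterior mean of $\sqrt d$.

**Theorem 3.** *The guarantees of Theorem 2(i) are achieved by an algorithm that is given $\pi$ and the classes $\mathbb C_d$, but not $\mathcal D$.*

*Proof.* Let $\Psi_n=\int\sqrt{d(h)}\,\mu_n(dh)$. This is a martingale with $\Psi_n\ge1$ and $\Psi_0\le\sigma$. By (4), $\Phi_\infty(\mu_n)\le18\Psi_n$.

Set $\eta=\varepsilon/(4\Psi_0)$. Before round $n$, average $u$ over fresh unlabeled points to obtain an estimate $\hat\rho_n$. By Hoeffding's inequality, a number of points that does not depend on $\mathcal D$ ensures $|\hat\rho_n-\rho_n|\le\eta$, except with probability $\varepsilon2^{-n-3}$. The expected total number of failed estimates is at most $\varepsilon/4$. Halt at the first $n$ with $\hat\rho_n\le2\eta\Psi_n$, and return the majority vote.

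If the estimate succeeds and the algorithm continues, then $\rho_n>\eta\Psi_n$, so $z_n>\eta/18$. Hence
$$\mathbb E[N]\le\mathbb E\big[\#\{n:z_n>\eta/18\}\big]+\varepsilon/4 .$$
By (3) and the limit following it, this is $O(\sigma^2/\varepsilon)$ and $o(1/\varepsilon)$.

If the estimate succeeds and the algorithm halts, then $\rho_n\le3\eta\Psi_n$. By optional stopping, the expected error is at most $3\eta\Psi_0+\varepsilon/4=\varepsilon$. ∎

## 6 Dependence on Noise in the Labels

Suppose now that a function $f^*:\mathcal X\to[-1,1]$ is drawn from a known law, independently of the data and with the same measurability as in Section 2. Assume $|f^*|\ge\gamma$ for a known $\gamma\in(0,1]$. Given $f^*$ and the data, the labels $Y_i\in\{-1,+1\}$ are independent with means $f^*(X_i)$. Each example has just one label, and the noise rate may depend on both the point and the target.

The target is $h^*=\operatorname{sign}f^*$, and $\pi$ is its law. The quantities $\mathrm{er}$ and $J$ keep their meanings, so $J$ does not depend on the noise. The excess risk of a classifier $h$ is at most $\mathrm{er}(h)$.

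**Theorem 4.** *In this model, if $J<\infty$, there is a correct algorithm whose sample complexity is both $O(J^2/(\gamma^2\varepsilon))$ and $o(1/\varepsilon)$.*

*Proof.* First consider an *ideal* model in which independent labels can be requested repeatedly at one point. Let $\mu_n$ be the posterior law of $h^*$. We construct a reliable experiment at $x$. If $q=q(x)=0$, no labels are needed, and such points are almost surely never accepted. Otherwise, suppose by symmetry that $+1$ is the less likely value of $h^*(x)$. Request labels at $x$ until their sum reaches $-b_-$ or $b_+$, where
$$b_-=\Big\lceil\frac{\ln400}{2\gamma}\Big\rceil,\qquad b_+=\Big\lceil\frac{\ln(400/q)}{2\gamma}\Big\rceil .$$
Let $Z$ be the sign of the final sum.

Given $f^*$, the sum is a $\pm1$ random walk with drift at least $\gamma$ toward $h^*(x)$. It ever reaches distance $b$ on the wrong side with probability at most $((1-\gamma)/(1+\gamma))^b\le e^{-2\gamma b}$. Thus
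$$\mathbb P(Z\ne h^*(x))\le q\,e^{-2\gamma b_-}+e^{-2\gamma b_+}\le q/200,$$
and the experiment is reliable. The walk reaches distance $b$ on the correct side in expected time at most $b/\gamma$. Since $b_-\le4/\gamma$ and $qb_+\le3/\gamma$, the experiment uses at most $(b_-+qb_+)/\gamma\le7/\gamma^2$ labels in expectation.

Lemma 4 and the analysis of $\tau$ in Theorem 1(i) apply unchanged. Run that algorithm with accuracy $\varepsilon/2$. Its number $N'$ of requests satisfies $\mathbb E[N']\le7\gamma^{-2}\mathbb E[\tau]$, which has both of the required bounds.

It remains to simulate repeated requests. Choose an integer $n_0\ge1$ with $\mathbb P(N'>n_0)\le\varepsilon/4$, and set $\xi=\varepsilon/(4n_0)$. The map sending $x$ to the random variable $f^*(x)$ is a measurable map into a separable $L^1$ space. So $\mathcal D$-almost every $x$ is mapped into the support of the image of $\mathcal D$. For such $x$ and every $t>0$,
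$$\mathcal D\big(\{x':\mathbb E|f^*(x')-f^*(x)|\le t\}\big)>0 .$$
The same holds under the posterior after finitely many labels, because that posterior has bounded density with respect to the law of $f^*$.

When the ideal algorithm makes its $j$th request, at a point $x$, scan for an unused point $x'$ such that $|f^*(x')-f^*(x)|$ has mean at most $\xi2^{-j}$ under the ideal algorithm's current posterior. Request the label of $x'$ and report it as a label of $x$. Halt with an arbitrary output if more than $n_0$ requests would be needed, or if the reported labels have zero likelihood in the ideal model.

Given $f^*$, the real and ideal labels can be coupled to differ with probability $|f^*(x')-f^*(x)|/2$. Averaging over the ideal run, the two runs first differ at request $j$ with probability at most $\xi2^{-j}$. The real algorithm therefore has expected error at most $\varepsilon/2+\varepsilon/4+\xi\le\varepsilon$. Its expected number of requests is at most $\mathbb E[N']+n_0\xi\le\mathbb E[N']+1$. ∎

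By (4), the condition $\mathbb E\sqrt d<\infty$ thus suffices under bounded noise as well.

## 7 Inherent Dependence on the Entropy in the Sample Complexity

One might hope that a weaker growth condition on $K$ would be enough. It is not, even if the bound is imposed on the VC entropy of the whole concept space, which is at least $K$.

**Theorem 5.** *Let $v_0=1$ and $c_1\le v_{k+1}/v_k\le c_2$ for all $k$, where $1<c_1\le c_2<4$. Suppose $\sum_k2^{-k}v_k=\infty$. Then, with $\mathcal D$ uniform on $[0,1)$, there are a concept space and a prior with $H(\mathbb C,4^k)=O(v_k)$ for which every correct algorithm has*
$$\limsup_{\varepsilon\to0}\varepsilon\,SC(\varepsilon,\mathcal D,\pi)=\infty .$$

*Proof.* Let $V_L=\sum_{k<L}2^{-k}v_k$. Choose $0=L_0<L_1<\cdots$ with $V_{L_j}\ge2V_{L_{j-1}}$. Divide $[0,1)$ into intervals $I_k$ of length $a_k=c\,v_k4^{-k}$, where $c=(\sum_kv_k4^{-k})^{-1}\in(0,1]$. Put
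$$d_k=\lceil v_k\rceil,\qquad M_k=2^{L_j-k}\quad\text{for }L_{j-1}\le k<L_j .$$
Let the target follow independent $(I_k,d_k,M_k)$ designs, and let $\mathbb C$ be the set of possible targets.

A block containing $t$ sample points has at most $1+t$ labelings of them. By Jensen's inequality,
$$H(\mathbb C,4^i)\le\sum_kd_k\log\Big(1+\frac{4^ia_k}{d_k}\Big)\le2\sum_kv_k\log(1+4^{i-k}).$$
In the last sum, the terms with $k\le i$ are at most $v_i\,c_1^{-(i-k)}(1+2(i-k))$. Those with $k>i$ are at most $2v_i(c_2/4)^{k-i}$. Hence $H(\mathbb C,4^i)=O(v_i)$, with a constant depending only on $c_1$ and $c_2$.

Now let $L=L_j$. For $L_{j-1}\le k<L$,
$$\frac{a_k}{2M_k}=\frac c2\,2^{-L}\,2^{-k}v_k,\qquad\frac{2a_k}{d_kM_k^2}\le2c\,4^{-L}.$$
Summing Lemma 1 over these $k$ gives
$$\mathbb E[\mathrm{er}(\hat h)]\ge\frac c4\,2^{-L}V_L-2c\,4^{-L}\,\mathbb E[N].$$
At $\varepsilon_j=(c/8)2^{-L}V_L$, correctness forces $\mathbb E[N]\ge2^LV_L/16$. We have $\varepsilon_j\to0$ because $c_2<4$, and $\varepsilon_j\,SC(\varepsilon_j,\mathcal D,\pi)\ge cV_{L_j}^2/128\to\infty$. ∎

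For instance, entropy $O(\sqrt m/\log^{1+\delta}m)$ guarantees $o(1/\varepsilon)$ for every $\delta>0$. Entropy $O(\sqrt m/\log m)$ does not guarantee even $O(1/\varepsilon)$, as the choice $v_k=2^{k+1}/(k+2)$ shows.

The same construction shows that the advantage over passive learning can be polynomial. Take $v_k=4^{\beta k}$ with $0<\beta<1/2$, and set every $M_k=2$. The entropy calculation is unchanged, so $J<\infty$. A passive learner reads labeled examples in order until a stopping time $N$, so $\mathbb E[N_{I_k}]=a_k\mathbb E[N]$ by Wald's identity. By Lemma 1, expected error at most $a_k/8$ requires $\mathbb E[N]\ge d_k/(4a_k)\ge4^{k-1}$. Since $a_k=c\,4^{-(1-\beta)k}$, even a self-terminating passive learner needs $\Omega(\varepsilon^{-1/(1-\beta)})$ labels, while the active learner needs $o(1/\varepsilon)$.

Finally, $K(\pi,m)$ cannot be replaced in Theorem 1 by the Shannon entropy of the labels of $m$ points, the quantity used for passive Bayesian learning in [HKS94]. For $j\ge1$, let $h_j$ be independent $([0,1),1,M_j)$ designs with $M_j=2^{2^j}$. Label $x$ positive when $h_j(x)=+1$ for a finite, odd number of indices $j$. Almost every $x$ is positive for only finitely many $h_j$.

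On any $m\ge2$ points, the labels under $h_j$ have Shannon entropy at most $\min\{\log M_j,\,2m/\sqrt{M_j}\}$. Use the first bound when $M_j\le m^2$ and the second otherwise. Summing, the target's labels have entropy at most $4\log m+4$, the same order as for a VC class.

On the other hand, a learner for this target yields a learner for $h_j$ with the same error and the same number of requests, by simulating the other $h_i$. By Lemma 1, at $\varepsilon=1/(4M_j)$ it needs at least $M_j/8=1/(32\varepsilon)$ requests in expectation. Its sample complexity is therefore not $o(1/\varepsilon)$.
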